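# On the approximability of working set selection under several equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The decomposition method solves a convex quadratic program with $m$ variables, box constraints and $k$ equality constraints by repeatedly optimizing over a working set of at most $q$ variables, where $q>k$. Simon [Theoretical Computer Science 382 (2007) 262–279] showed that, under a mild assumption, it converges whenever each working set maximizes a first-order gain up to a constant factor. He analyzed the complexity of this maximization for $k=1$. We ask which factor can be reached for general $k$. The answer is $1+k/(q-k)$: one linear program achieves it, and achieving $1+(1-\varepsilon)k/(q-k)$ is NP-hard. In terms of $m$ alone, the threshold is $m/2$. The same reduction shows that deepest-descent circuit steps in dimension $D$ are NP-hard to approximate within $(1-\varepsilon)D$. The known bounds were $D^{1-\varepsilon}$ from below and $D$ from above. For every fixed $k\ge2$, we give a fully polynomial time approximation scheme whose running time grows with $m$ as $m^{k-1}\log m$. A smaller exponent would speed up degeneracy testing for point sets. Under Gap-ETH, even the factor $1+(1-\varepsilon)k/(q-k)$ requires an exponent linear in $k$.

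*Keywords:* Decomposition method; Working set selection; Approximation algorithms; Hardness of approximation; Circuit steps

## 1. Introduction

Large convex quadratic programs, such as those arising from support vector machines (SVMs), often have a Hessian that does not fit into memory. The decomposition method therefore changes only a few variables per iteration. These variables form the *working set*, and the choice of this set determines how much progress an iteration can make.

List and Simon [13] proposed a selection policy for any number $k$ of equality constraints. It picks the set of at most $q$ variables on which the linearized cost function can be decreased the most. Simon [20] proved that maximizing this decrease up to a constant factor is enough for convergence, provided that $q>k$ and that the principal submatrices of the Hessian of order at most $q$ are positive definite. For $k=1$, he showed that exact maximization is NP-hard. For the same case he gave a 4-approximation and a fully polynomial time approximation scheme (FPTAS) with time bound $O(\varepsilon^{-2}q^7m^3)$.

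Thus the convergence theorem covers every $k$, while the algorithms cover only $k=1$. How much of the best possible gain do $k$ equality constraints put out of reach of an efficient policy? To our knowledge, this question has not been studied.

### 1.1. Our results

For a *variable number of constraints*, each constraint costs one position in the working set. A linear program finds $q+k$ variables that are as good as the best $q$, and it finds $q$ variables that are within factor $q/(q-k)=1+k/(q-k)$ of the best $q$ (Section 3). This is an easy extension of known techniques. Our main result is that it is optimal (Section 4). For every $\varepsilon>0$, each of the following tasks is NP-hard:

- achieving the ratio $1+(1-\varepsilon)k/(q-k)$;
- matching the best $q$ variables with $q+(1-\varepsilon)k$ variables;
- achieving the ratio $(1-\varepsilon)m/2$, although $(m+1)/2$ is achievable.

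For a *fixed number of constraints* $k\ge2$, we design an FPTAS with time bound $m^{k-1}\log m\cdot(L/\varepsilon)^{O(1)}$, where $L$ bounds the bit length of a single input number (Section 5). For $k=2$, which covers the $\nu$-SVM [19], this is nearly linear in $m$. By comparison, the knapsack problem with two constraints has no FPTAS unless P = NP [12].

Two lower bounds accompany the scheme. First, every approximation scheme can be used to decide whether $k$ out of $m$ points in $\mathbb Q^{k-1}$ lie on a hyperplane, a problem whose classical time bound is $O(m^{k-1})$. Second, under the Gap Exponential Time Hypothesis (Gap-ETH), algorithms with exponent $o(k)$ are asymptotically no better than the linear program.

### 1.2. Related work on working sets and circuit steps

Hush and Scovel [11] introduced rate certifying pairs. List and Simon [14] generalized them to arbitrary $k$ and selected $k+1$ variables by a linear program, which is the case $\beta=1$ of (3) below. Our rounding argument for general $\beta$ is the usual one for knapsack problems [4,9].

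For $q=k+1$, working set selection is close to finding a deepest-descent circuit step in linear programming. De Loera, Kafer and Sanità [6] proved that this is NP-hard. Borgwardt, Brand, Feldmann and Koutecký [3] gave a $D$-approximation in dimension $D$ and excluded the ratio $O(D^{1-\varepsilon})$. We show that their algorithm is optimal, including the leading constant. Their lower bound holds for totally unimodular matrices, whereas ours uses large coefficients.

It is NP-hard to decide whether a linear program is degenerate [5]; see also [2, Theorem A.1]. Our reduction rests on a gap version of this fact. We obtain it by combining the hardness of overdetermined linear systems [10] with deterministic matrix truncation [15].

## 2. Preliminaries

We consider problems of the form
$$\min_x f(x)\quad\text{s.t.}\quad Ax=b,\ \ l\le x\le r, \tag{1}$$
where $f$ is a convex quadratic function and $A\in\mathbb Q^{k\times m}$ has columns $A_1,\dots,A_m$. Fix a feasible point $x$ and put $a=\nabla f(x)$, $w=x-l$ and $w'=r-x$. The *gain* of $I\subseteq\{1,\dots,m\}$, denoted by $C_I(x)$ in [13,20], is
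$$G_I=\inf_{h\in\mathbb R^k}\sum_{i\in I}\Big(w_i\max\{0,a_i-A_i^\top h\}+w'_i\max\{0,A_i^\top h-a_i\}\Big).$$

A *step* is a vector $d$ with $Ad=0$ and $-w\le d\le w'$. Its gain is $-a^\top d$. By linear programming duality (see [14]), $G_I$ is the largest gain of a step with support in $I$. In particular, $G_I$ can be computed in polynomial time.

**Working Set Selection (WSS):** Given rational $A,a,w,w'$ with $w,w'\ge0$, and an integer $q>k$, find a set $I$ with $|I|\le q$ that maximizes $G_I$.

We write $G^*$ for the maximum. An algorithm has *ratio* $\rho$ if it always returns a set $I$ with $|I|\le q$ and $G_I\ge G^*/\rho$. Every instance of WSS arises from (1) at $x=0$, with $f(x)=\frac12x^\top Qx+a^\top x$ and any positive semi-definite $Q$.

A *circuit step* is a non-zero step whose support indexes a minimal dependent set of columns of $A$. Such a support has at most $k+1$ elements. A *deepest-descent step* is a circuit step of maximum gain.

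**Example 1.** Let $A$ consist of the $k\times k$ identity matrix followed by $q$ copies of $-\bar1$, where $\bar1$ is the all-ones vector. The first $k$ variables have $a_i=0$ and $w_i=w'_i=q$. The others have $a_i=-1$, $w_i=0$ and $w'_i=1$. A step of positive gain must use all of the first $k$ variables, so $G^*=q-k$. If we add one more variable of the first kind, with column $\bar1$, then $G^*=q-1$. The reduction in Section 4 hides a shortcut of this type.

It is convenient to separate the two directions in which a variable can move. With variable $i$ we associate two *items*, each consisting of a vector and a profit:
$$(w'_iA_i,\,-w'_ia_i)\qquad\text{and}\qquad(-w_iA_i,\,w_ia_i).$$
The first is omitted if $w'_i=0$, and the second if $w_i=0$. Let $(v_1,p_1),\dots,(v_n,p_n)$ be the resulting items, $n\le 2m$, and let $V$ be the matrix with columns $v_j$. A *solution* is a vector $\lambda\in[0,1]^n$ with $V\lambda=0$.

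If the two items of variable $i$ have multipliers $\lambda'$ and $\lambda''$, put $d_i=w'_i\lambda'-w_i\lambda''$. This turns a solution into a step of gain $p^\top\lambda$ whose support is no larger. Conversely, every step comes from a solution with a support of the same size. Hence
$$G^*=\max\{p^\top\lambda:\ \lambda\text{ is a solution and }|\operatorname{supp}\lambda|\le q\}. \tag{2}$$

## 3. Working set selection by linear programming

For an integer $\beta\ge1$, consider the linear program
$$\max\ p^\top\lambda\quad\text{s.t.}\quad V\lambda=0,\ \ \lambda\in[0,1]^n,\ \ \sum_j\lambda_j\le\beta. \tag{3}$$

**Theorem 2.** *For every integer $\beta\ge1$, a set $I$ with $|I|\le\beta+k$ and $G_I\ge\min\{1,\beta/q\}\,G^*$ can be found in polynomial time. For fixed $k$, this takes $O(m)$ arithmetic operations. In particular, the choice $\beta=q-k$ solves WSS with ratio $1+k/(q-k)$.*

**Proof.** A maximizer in (2), multiplied by $\min\{1,\beta/q\}$, is feasible for (3). So it suffices to find an optimal solution of (3) with at most $\beta+k$ non-zero components.

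Compute any optimal $\lambda$. For fixed $k$, this takes linear time [18]. As long as $\lambda$ has $k+2$ fractional components, choose $z\ne0$ supported on these $k+2$ components with $Vz=0$ and $\sum_jz_j=0$. Choose its sign so that $p^\top z\ge0$. Move $\lambda$ in direction $z$ until another component becomes $0$ or $1$.

After at most $n$ rounds, at most $k+1$ components are fractional. If none is, the support has size at most $\beta$. Otherwise at most $\beta-1$ components equal $1$, and the support has size at most $\beta+k$. □

**Corollary 3.** *Let $A$ have rank $k$.*

1. *If $q=k+1$ and $G^*>0$, a circuit step of gain at least $G^*/\min\{k+1,m-k\}$ can be found in polynomial time.*
2. *WSS can be solved in polynomial time with ratio $(m+1)/2$.*

**Proof.** For $\beta=1$, an optimal vertex $\lambda$ of (3) has profit at least $G^*/(k+1)>0$. It spans an extreme ray of the cone $\{\lambda\ge0:V\lambda=0\}$, so the vectors in its support form a minimal dependent set. If this set contained both items of a variable, it would contain nothing else and the resulting step would be zero. Hence $\lambda$ yields a circuit step.

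The bound $m-k$ is from [3, Lemma 2]. A step of maximum gain, without restriction on the support, can be decomposed in polynomial time into at most $m-k$ sign-compatible circuit steps. The best of them has gain at least $G^*/(m-k)$.

For the second statement we may assume $q\le m$. If $q\ge k+2$, Theorem 2 gives the ratio $q/(q-k)\le m/2$. If $q=k+1$, the first statement gives $\min\{k+1,m-k\}\le(m+1)/2$. □

## 4. Complexity for a variable number of constraints

We first need to reduce the number of rows of a matrix without creating small dependencies among its columns. Lokshtanov, Misra, Panolan and Saurabh [15] showed how to do this deterministically. We include a short version of their folded Wronskian argument for integer matrices.

**Lemma 4.** *Given an integer matrix $M$ with $K$ rows and an integer $k\geq 1$, one can compute, in time polynomial in $k$ and the size of $M$, a matrix $T\in\mathbb Z^{k\times K}$ with the following property. Every set of at most $k$ linearly independent columns of $M$ remains independent in $TM$.*

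**Proof.** Let $\Delta\ge1$ bound the absolute values of the entries of $M$. Put $T_{i,j}=X^{ij}$, where for the moment $X$ is an indeterminate.

Take $k'\le k$ independent columns of $M$. Associate with each column $z$ the polynomial $\sum_{j=1}^K z_jZ^j$, and call these polynomials $g_1,\dots,g_{k'}$. The first $k'$ rows of the corresponding columns of $TM$ have determinant
$$P(X)=\det\big(g_t(X^i)\big)_{1\le i,t\le k'}.$$
To see that $P\neq0$, apply invertible column operations so that the $g_t$ have degrees $e_1<\dots<e_{k'}$. The term of a permutation $\pi$ in the determinant then has degree $\sum_i i\,e_{\pi(i)}$. By the rearrangement inequality, only the identity maximizes this sum, so its term is not cancelled.

The coefficients of $P$ are integers whose absolute values sum to at most $H=k!\,(K\Delta)^k$. Hence $P(H+1)\ne0$. We set $X=H+1$. The entries of $T$ then have polynomially many bits. □

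The next lemma is the reduction behind the approximation thresholds.

**Lemma 5.** *Let $\hat B\xi=\hat c$ be an integer linear system with $N$ unknowns and $\hat c\ne0$, and let $0\le s<k<q$ be integers. In time polynomial in $q$ and the size of the system, one can construct an instance of WSS with $k$ constraints, $m=N+q-s$ variables and size bound $q$ such that the following hold.*

1. *If the system has a solution with at most $s$ non-zero components, then some step with at most $q$ non-zero components has gain $q-s$. For $q=k+1$, it can be taken to be a circuit step.*
2. *If the system has no real solution with fewer than $k$ non-zero components, then $G_I\le\max\{0,|I|-k\}$ for every set $I$, of any size.*
3. *If $\hat B$ has rank at least $k$, then $A$ has rank $k$.*

**Proof.** Put $\nu=q-s$. Apply Lemma 4 to
$$M=\begin{pmatrix}\hat B&\hat c&0\\0&0&\mathrm{Id}_{\nu-1}\end{pmatrix}$$
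and write $TM=(B,\ c,\ t_1,\dots,t_{\nu-1})$. Put $t_\nu=-(t_1+\dots+t_{\nu-1})$. Let $\Delta\ge1$ bound the absolute values of the entries of $M$, and let $\Delta'\ge1$ do the same for $B,c,t_1,\dots,t_\nu$. Define
$$\Theta=k!\,(\Delta')^k+1,\qquad R=\nu\,\Theta\,s!\,\Delta^s.$$

The instance has variables $\xi_1,\dots,\xi_N$ and $y_1,\dots,y_\nu$. Its steps are the vectors $(\xi,y)$ with
$$B\xi=\sum_{j=1}^{\nu}y_j(\Theta c+t_j),\qquad \xi\in[-R,R]^N,\quad y\in[0,1]^\nu. \tag{4}$$
The gain of a step is $\sum_jy_j$. Statement 3 follows from Lemma 4. Below, $B_S$ denotes the submatrix of $B$ with column set $S$.

*Proof of statement 1.* Let $\xi^0$ be a solution of the system whose support $S$ has minimum size. Then $|S|\le s$, and the columns of $\hat B_S$ are independent. Cramer's rule gives $|\xi^0_i|\le s!\,\Delta^s$. Since $B\xi^0=c$ and $\sum_jt_j=0$, the vector $(\nu\Theta\xi^0,\bar1)$ satisfies (4). It has gain $\nu$ and at most $s+\nu=q$ non-zero components.

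Let $q=k+1$. Then $|S|+\nu-1\le k$, so the columns of $B_S$ together with $t_1,\dots,t_{\nu-1}$ are independent. For $\xi$ supported in $S$, the equation in (4) reads
$$B\Big(\xi-\Theta\Big(\sum_jy_j\Big)\xi^0\Big)=\sum_{j<\nu}(y_j-y_\nu)\,t_j .$$
By independence, all $y_j$ are equal and $\xi=\Theta(\sum_jy_j)\xi^0$. So the kernel vectors supported within the support of our step form a line. This means that it is a circuit step.

*Proof of statement 2.* Let $(\xi,y)$ be a step with gain $\sigma=\sum_jy_j>0$. We show that $S=\operatorname{supp}\xi$ has at least $k$ elements.

Suppose that $|S|<k$. Choose $S'\subseteq S$ such that the columns of $\hat B_{S'}$ are a basis of the column space of $\hat B_S$. Then $B_{S'}$ spans the column space of $B_S$. By hypothesis, $\hat c$ is not in the column space of $\hat B_S$. Thus $(\hat B_{S'},\hat c)$ has at most $k$ columns, and they are independent. By Lemma 4, the columns of $(B_{S'},c)$ are independent as well.

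Select rows on which $(B_{S'},c)$ is square and non-singular, and let $\phi(z)$ be the determinant of $(B_{S'},z)$ on these rows. The linear form $\phi$ satisfies
$$\phi(B\xi)=0,\qquad|\phi(c)|\ge1,\qquad|\phi(t_j)|\le\Theta-1\quad\text{for all }j.$$
Applying $\phi$ to (4) gives
$$0=\Big|\sum_jy_j\big(\Theta\phi(c)+\phi(t_j)\big)\Big|\ge\sigma\Theta-\sigma(\Theta-1)>0,$$
a contradiction.

Consequently, a step of positive gain with support in $I$ has at most $|I|-k$ non-zero components $y_j$. Each contributes at most $1$ to the gain. □

We apply the reduction to the residual vectors of an overdetermined system.

**Lemma 6** ([10]). *For every $0<\eta<1/2$, it is NP-hard to distinguish the following two cases for a system of $N$ linear equations with integer coefficients: some assignment satisfies at least $(1-\eta)N$ equations, or no real assignment satisfies more than $\eta N$ equations.*

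In the rest of this section, $q=q(k)>k$ is any polynomially bounded integer function that is computable in time polynomial in $k$. Examples are $k+1$, $2k$ and $k^2+1$.

**Theorem 7.** *Let $0<\varepsilon<1$. Unless P = NP, no polynomial time algorithm distinguishes the following two cases for instances of WSS with $q=q(k)$, $m=q+k$ and $A$ of rank $k$.*

- *(Yes) Some step with at most $q$ non-zero components has gain at least $q-\varepsilon k$. If $q=k+1$, some circuit step does.*
- *(No) Every set $I$ satisfies $G_I\le\max\{0,|I|-k\}$.*

**Proof.** Let $Eu=e$ be a system of $N$ equations as in Lemma 6, with $\eta=\varepsilon/(1+\varepsilon)$. Put $s=\lfloor\eta N\rfloor$ and $k=N-s$. From $s\le\eta(k+s)$ we get $s\le\varepsilon k$.

The residual vectors $e-Eu$ form an affine subspace of $\mathbb R^N$. By Gaussian elimination, write it as $\{\xi:\hat B\xi=\hat c\}$ with integer $\hat B$ and $\hat c$. In the first case of Lemma 6, this subspace contains a vector with at most $s$ non-zero components. In the second case, all its vectors have at least $k$.

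If $\hat c=0$ or $\hat B$ has rank less than $k$, the subspace contains a vector with fewer than $k$ non-zero components, and we know that the first case holds. Otherwise apply Lemma 5. The resulting instance has $N+q-s=q+k$ variables and rank $k$. The two cases of Lemma 6 become (Yes) and (No). □

**Corollary 8.** *Let $0<\varepsilon<1$. Unless P = NP, no polynomial time algorithm accomplishes any of the following tasks.*

1. *Solve WSS for $q=q(k)$ with ratio $1+(1-\varepsilon)k/(q-k)$.*
2. *For $q=q(k)$, find a set $I$ with $|I|\le q+(1-\varepsilon)k$ and $G_I\ge G^*$.*
3. *Solve WSS with ratio $(1-\varepsilon)m/2$.*
4. *Approximate a deepest-descent step within factor $(1-\varepsilon)\min\{k+1,m-k\}$.*

**Proof.** Use Theorem 7 with $\varepsilon/2$ in place of $\varepsilon$, and compute the gain of the output.

In task 1, the ratio equals $(q-\varepsilon k)/(q-k)$. So the output has gain greater than $q-k$ in case (Yes), and at most $q-k$ in case (No).

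In task 2, the gain is at least $q-\varepsilon k/2$ in case (Yes), and at most $q-\varepsilon k$ in case (No).

For tasks 3 and 4, take $q=k+1$, so that $m=2k+1$. Both ratios are at most $(1-\varepsilon)(k+1)$, which is less than $q-\varepsilon k/2$. So the output has gain greater than $1$ in case (Yes), and at most $1$ in case (No). □

The four bounds match those of Theorem 2 and Corollary 3.

**Remark 9.** In [3], polyhedra may also be given by general inequalities in $\mathbb R^D$. Let the columns of $Z$ be a basis of the kernel of $A$. Our polytope of steps then becomes $\{u\in\mathbb R^D:-w\le Zu\le w'\}$ with $D=m-k$. Its circuits are the directions $u\neq0$ for which $Zu$ has minimal support, so the circuit steps are unchanged. The instances used for task 4 have $D=k+1$. Hence the factor $D$ in [3, Theorem 1] cannot be improved to $(1-\varepsilon)D$ unless P = NP.

**Remark 10.** The gap in Theorem 7 persists if a working set is scored by the true decrease of $f$. Take $Q=\gamma\,\mathrm{Id}$ with $\gamma>0$. The best decrease on $I$ then lies between $G_I-\gamma mR^2/2$ and $G_I$. A value of $\gamma$ with polynomially many bits makes the difference exponentially small.

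## 5. Complexity for a fixed number of constraints

For fixed $k$, the threshold of the previous section disappears.

**Theorem 11.** *Let $k\ge2$ be fixed. Given $0<\varepsilon<1$ and an instance of WSS whose numbers have at most $L$ bits each, a working set of gain at least $(1-\varepsilon)G^*$ can be found with*
$$m^{k-1}\log m\cdot(L/\varepsilon)^{O(1)}$$
*arithmetic operations on numbers of polynomial length. The hidden constants depend only on $k$.*

The proof is given in Appendix A. The reason for the contrast with multidimensional knapsack is that the equations $V\lambda=0$ are homogeneous and the multipliers are continuous. In suitable coordinates, a rounding error can be absorbed by at most $k$ items that have already been selected. A slight scaling then restores the box constraints.

We turn to the exponent $k-1$. "Degeneracy" is the problem of deciding whether some $k$ out of $N\ge k$ given vectors in $\mathbb Q^k$ are linearly dependent. It includes the question of whether $k$ out of $N$ points in $\mathbb Q^{k-1}$ lie on a hyperplane. For $k\ge3$, the classical algorithm for this question takes time $O(N^{k-1})$ [7], which is optimal among algorithms based on sidedness tests [8].

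**Theorem 12.** *Let $k\ge2$ be fixed. "Degeneracy" can be decided by $O(\log^{k-1}N)$ calls to any algorithm that solves WSS with a ratio smaller than $(k+2)/(k+1)$. Each call has $k$ constraints, $m=N+1$ and $q=k+1$, and is prepared in linear time.*

**Proof.** Let $A$ consist of the given vectors followed by a zero column, and let $w=w'=\bar1$. For $F\subseteq\{1,\dots,N\}$, put $a_i=-1$ for $i\in F$, $a_{N+1}=-(k+1)$, and $a_i=0$ otherwise. Let $F$ range over the $O(\log^{k-1}N)$ sets obtained by prescribing at most $k-1$ binary digits of the index.

Suppose that any $k$ of the vectors are independent. In a working set that contains $N+1$, no other variable can move, so the gain is $k+1$. Every other working set has gain at most $q=k+1$.

Suppose instead that some $k$ of the vectors are dependent. Then there is a step $d$ with support $S\subseteq\{1,\dots,N\}$, $|S|\le k$, and an index $i$ with $d_i=\|d\|_\infty=1$. At most $k-1$ binary digits distinguish $i$ from the other elements of $S$, so one of our sets satisfies $F\cap S=\{i\}$. For this $F$, the set $S\cup\{N+1\}$ has gain at least $k+2$. The algorithm therefore returns a set of gain greater than $k+1$. □

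One might hope for a ratio between those of Theorems 2 and 11 at a much smaller exponent. The following result of Manurangsi lets us exclude this. Gap-ETH asserts that, for some $\delta>0$, no randomized algorithm distinguishes in time $2^{o(n)}$ between satisfiable 3-CNF formulas on $n$ variables and formulas in which every assignment violates a $\delta$-fraction of the clauses.

**Lemma 13** ([16]). *Assume Gap-ETH, and let $\tau\ge1$ be a constant and $g$ any function. No algorithm running in time $g(s)\,\ell^{o(s)}$, where $\ell$ is the input length, distinguishes set systems in which $s$ sets cover every element exactly once from set systems that have no cover by at most $\tau s$ sets.*

**Theorem 14.** *Assume Gap-ETH. Let $0<\varepsilon<1$, let $q(k)>k$ be computable, and let $g$ be any function. No algorithm solves WSS for $q=q(k)$ with ratio $1+(1-\varepsilon)k/(q-k)$ in time $g(k)\,\ell^{o(k)}$.*

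**Proof.** Put $\tau=\lceil2/\varepsilon\rceil$ and $k=\tau s$. As in [1], let $\hat B$ be the element–set incidence matrix and let $\hat c=\bar1$. An exact cover is a solution of $\hat B\xi=\hat c$, and the support of any real solution is a cover.

Lemma 5 thus produces an instance with $G^*\ge q-\varepsilon k/2$ in the first case of Lemma 13, and $G^*\le q-k$ in the second. The assumed ratio separates the two cases. The new input length is polynomial in $\ell$ and $q(k)$, and $k=O(s)$. This contradicts Lemma 13. □

## 6. Future research

The coefficients in our hard instances have polynomially many bits. We do not know whether the same thresholds hold for coefficients of polynomial magnitude. It would also be interesting to know how far the term $\varepsilon k$ in Theorem 7 can be reduced, and whether the dependence on $L$ can be removed from Theorem 11 without increasing the exponent of $m$.

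## Appendix A. Proof of Theorem 11

Throughout, hidden constants depend only on $k$. If $q\ge k/\varepsilon$, Theorem 2 already gives the result, so we assume $q<k/\varepsilon$. We work with problem (2) for an arbitrary list of $n$ items whose numbers have $O(L)$ bits.

Fix $\delta=\Theta(\varepsilon/q^2)$, with a sufficiently small constant, such that $1/\delta$ is an integer. It suffices to find a solution with at most $q$ non-zero components and profit at least $(1-O(q^2\delta))G^*$. Section A.1 shows how rounding errors are repaired, Section A.2 gives a slow FPTAS, and Section A.3 accelerates it.

### A.1. Repairing an approximate solution

We first normalize the profits. For $\beta=1$, the upper bounds $\lambda_j\le1$ in (3) are redundant, and the dual program is
$$\min\{U:\ U\ge0,\ \ p_j-h^\top v_j\le U\text{ for all }j\}.$$
It has $k+1$ variables, so an optimal pair $(h,U)$ with $O(L)$ bits can be found in linear time [17]. By the proof of Theorem 2, the primal optimum is attained with at most $k+1\le q$ non-zero components. Hence $U\le G^*$. Replacing each $p_j$ by $p_j-h^\top v_j$ does not change the profit of any solution. We may therefore assume
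$$p_j\le G^*\qquad\text{for all }j. \tag{A.1}$$

Next we introduce coordinates. A *frame* consists of pivots $j_1,\dots,j_k$ and scales $\tau_1,\dots,\tau_k$. Each pivot is either an item or *blank*. The scale $\tau_i$ is $0$ if $j_i$ is blank, and an integer power of two otherwise.

The pivots determine linear forms $\psi_1,\dots,\psi_k$ by Gaussian elimination. Start with the coordinate forms of $\mathbb R^k$. For $i=1,\dots,k$, if $j_i$ is not blank, subtract from each $\psi_{i'}$ with $i'>i$ the multiple of $\psi_i$ that makes it vanish at $v_{j_i}$. This requires $\psi_i(v_{j_i})\ne0$; pivot sequences that violate this condition are discarded.

The final forms are linearly independent. The form $\psi_i$ depends only on $j_1,\dots,j_{i-1}$, and it vanishes at the vectors of these pivots. Put
$$\|y\|=\inf\{t\ge0:\ |\psi_i(y)|\le t\tau_i\text{ for all }i\}\in[0,\infty].$$
The vectors with $\|y\|<\infty$ form a subspace $W$. The functions $\psi_i/\tau_i$ with $\tau_i>0$ are coordinates on $W$, and $\|\cdot\|$ is the maximum norm in these coordinates.

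Fix a maximizer $\lambda^*$ in (2) that is a vertex of the polytope of all solutions. One exists because prescribing zero components defines a face of this polytope. Let $S^*$ be its support, and put $z_j=\lambda^*_jv_j$.

We define the *correct frame* inductively. If $\psi_i(z_j)=0$ for all $j\in S^*$, let $j_i$ be blank. Otherwise let $j_i\in S^*$ maximize $|\psi_i(z_j)|$, and choose $\tau_i$ with $\tau_i/2<|\psi_i(z_{j_i})|\le\tau_i$. In this frame,
$$\|z_j\|\le1\qquad\text{for all }j\in S^*. \tag{A.2}$$

The vertex $\lambda^*$ has at most $k$ fractional components. By Cramer's rule, they have $O(qL)$ bits. Thus every non-zero $\tau_i$ lies between $2^{-O(qL)}$ and $2^{O(qL)}$. The correct frame is therefore one of $O((nqL)^k)$ frames that we can enumerate.

**Claim 1.** *Let $\mu\in[0,1]^n$ have at most $q$ non-zero components. Suppose that, in the correct frame,*

- *(a) $\|V\mu\|\le3q\delta$;*
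- *(b) for every non-blank pivot $j_i$, there is an item $j'_i$ with $\|\mu_{j'_i}v_{j'_i}-z_{j_i}\|\le3\delta$;*
- *(c) $p^\top\mu\ge(1-3q\delta)G^*$.*

*Then some solution supported in $\operatorname{supp}\mu$ has profit at least $(1-O(q^2\delta))G^*$.*

**Proof of Claim 1.** In the coordinates of $W$, the vectors $z_{j_i}$ form a square triangular matrix. Its entries have absolute value at most $1$, and its diagonal entries have absolute value greater than $1/2$. So its inverse has norm $O(1)$. By (b), and since $\delta$ is small, the same holds for the matrix with columns $\mu_{j'_i}v_{j'_i}$. In particular, the items $j'_i$ are distinct.

By (a), there are numbers $\gamma_i$, all of absolute value at most some $\gamma=O(q\delta)\le1$, such that
$$V\mu=\sum_i\gamma_i\,\mu_{j'_i}v_{j'_i}.$$
Multiply each $\mu_{j'_i}$ by $1-\gamma_i$, and then divide the whole vector by $1+\gamma$. The result $\lambda$ lies in $[0,1]^n$ and satisfies $V\lambda=0$.

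By (A.1), each term $\mu_jp_j$ is at most $G^*$. By (c), the sum of these terms is non-negative. At most $q$ of them are non-zero, so $|\mu_jp_j|\le qG^*$ for every $j$. Therefore
$$p^\top\lambda\ge\frac{p^\top\mu-k\gamma qG^*}{1+\gamma}\ge(1-O(q^2\delta))\,G^*.\qquad\square$$

### A.2. A first approximation scheme

**Claim 2.** *For any list of $n$ items, a solution with at most $q$ non-zero components and profit at least $(1-O(q^2\delta))G^*$ can be found in time polynomial in $n$, $L$ and $1/\delta$.*

**Proof of Claim 2.** Normalize the profits and loop through all frames. Within a frame, an item with $\|v_j\|=\infty$ may only receive the multiplier $0$. Any other item may receive the multipliers
$$\frac{t\delta}{\max\{1,\|v_j\|\}},\qquad t=0,1,\dots,1/\delta.$$
For $y\in W$, let $[y]$ be the integer vector obtained by dividing the coordinates of $y$ by $\delta$ and rounding down. For an admissible multiplier $\mu_j$, the entries of $[\mu_jv_j]$ lie between $-1/\delta$ and $1/\delta$.

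Loop through all admissible multipliers of the pivots. For each such choice and each integer vector $\zeta$, compute an admissible $\mu$ of maximum profit, if there is one, that has the prescribed pivot multipliers and satisfies
$$|\operatorname{supp}\mu|\le q,\qquad\sum_j[\mu_jv_j]=\zeta.$$
This is done by dynamic programming over the items. A state records the number of non-zero multipliers so far and the partial sum, so there are $O(q(q/\delta)^k)$ states per item. For each resulting $\mu$, solve the linear program for the best solution supported in $\operatorname{supp}\mu$. Return the best solution found.

Consider the correct frame. By (A.2), $\lambda^*_j\le1/\max\{1,\|v_j\|\}$ for all $j\in S^*$. Round each $\lambda^*_j$ down to an admissible multiplier $\tilde\mu_j$. Then $\|\tilde\mu_jv_j-z_j\|\le\delta$, and hence $\|V\tilde\mu\|\le q\delta$. By (A.1), $p^\top\tilde\mu\ge(1-q\delta)G^*$.

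Let $\mu$ be the vector computed for the pivot multipliers of $\tilde\mu$ and for $\zeta=\sum_j[\tilde\mu_jv_j]$. It satisfies (b) with $j'_i=j_i$. It satisfies (c) because $p^\top\mu\ge p^\top\tilde\mu$. Every coordinate of $V\mu$ and of $V\tilde\mu$ exceeds the corresponding entry of $\delta\zeta$ by an amount between $0$ and $q\delta$. So $\|V\mu\|\le2q\delta$, which gives (a). Now Claim 1 applies. □

### A.3. Reducing the exponent

We construct $O(n^{k-1})$ small sets of items, called *pools*, one of which contains a nearly optimal solution. Claim 2 is then applied to each pool as an instance of its own.

Two numbers belong to the same *class* if both are zero, or if they have the same sign and the same value of $\lfloor\log_{1+\delta}|\cdot|\rfloor$. Classes are intervals. All numbers classified below have $O(L)$ bits, so only $O(L/\delta)$ classes occur.

Normalize the profits of the full list, and loop through all choices of $j_1,\dots,j_{k-2}$. After elimination with these pivots, the forms $\psi_1,\dots,\psi_{k-1}$ are final. Let $\chi$ be the current last form. Define the *slope* of item $j$ as
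$$\theta_j=\chi(v_j)/\psi_{k-1}(v_j),$$
with $\theta_j=0$ if the denominator vanishes. Partition the items into *groups* according to the classes of the $k+1$ numbers
$$\psi_1(v_j),\ \dots,\ \psi_{k-1}(v_j),\ \chi(v_j),\ p_j,$$
and sort each group by slope.

Now loop through all choices of $j_{k-1}$. The last form becomes $\psi_k=\chi-\theta\psi_{k-1}$, where $\theta$ is the slope of $j_{k-1}$, or $\theta=0$ if this pivot is blank. Divide each group into *cells* according to the class of $\theta_j-\theta$. A cell is a contiguous part of a sorted group, so binary search locates it. The pool for $j_1,\dots,j_{k-1}$ consists of $q$ items from every cell, or the whole cell if it has fewer than $q$ items.

**Claim 3.** *The pool for the pivots $j_1,\dots,j_{k-1}$ of the correct frame supports a solution with at most $q$ non-zero components and profit at least $(1-O(q^2\delta))G^*$.*

**Proof of Claim 3.** If items $j$ and $j'$ lie in the same cell, then
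$$|p_{j'}-p_j|\le\delta|p_j|\qquad\text{and}\qquad|\psi_i(v_{j'})-\psi_i(v_j)|\le3\delta\,|\psi_i(v_j)|\quad(1\le i\le k). \tag{A.3}$$
Only the case $i=k$ needs an argument. If $\psi_{k-1}$ vanishes on the group, then $\psi_k=\chi$ there. Otherwise $\psi_k(v_j)=\psi_{k-1}(v_j)\,(\theta_j-\theta)$, and neither factor changes its class within the cell. Since $(1+\delta)^2\le1+3\delta$, the bound follows.

As $|S^*|\le q$, there is an injective map $j\mapsto j'$ from $S^*$ into the pool that keeps every item in its cell. Put $\mu_{j'}=\lambda^*_j$, and let all other multipliers be zero. By (A.2) and (A.3),
$$\|\mu_{j'}v_{j'}-z_j\|\le3\delta\qquad\text{for all }j\in S^*.$$
This gives (b). It also gives (a), because $\sum_jz_j=0$.

By (A.1), the positive terms $\lambda^*_jp_j$ sum to at most $qG^*$. The sum of all terms is non-negative, so $\sum_j|\lambda^*_jp_j|\le2qG^*$. Together with (A.3), this yields $p^\top\mu\ge(1-2q\delta)G^*$, which gives (c). Now Claim 1 applies. □

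The algorithm returns the variables used by the best solution found in any pool. By Claims 2 and 3, their gain is at least $(1-O(q^2\delta))^2G^*\ge(1-\varepsilon)G^*$.

It remains to count operations. Grouping and sorting are performed $O(n^{k-2})$ times, at a cost of $n\log n\cdot(L/\delta)^{O(1)}$ each. There are $O(n^{k-1})$ pools, each with $O(q(L/\delta)^{k+2})$ items. Constructing a pool and applying Claim 2 to it costs $\log n\cdot(L/\delta)^{O(1)}$. Since $n\le2m$ and $1/\delta=O(\varepsilon^{-3})$, the total is $m^{k-1}\log m\cdot(L/\varepsilon)^{O(1)}$. This proves Theorem 11. □
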